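# The Ladder Policy: Tight Distortion Bounds for KL-Constrained Alignment under Symmetric Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** When users' utilities are symmetric about their mean, pairwise majorities rank alternatives by average utility. This is the basis of the Sign estimator of Aouad, El Gadarri and Farias. Fine-tuning under a KL budget needs more than a ranking, and we determine how much welfare symmetry can secure there. We consider finitely many alternatives, Bradley–Terry users with utilities in $[0,B]$, and one label per user. Without symmetry, the best possible distortion (the worst-case ratio of optimal to achieved welfare) is known to be $(\frac12+o(1))B$ as $B\to\infty$. With symmetry and unlimited data, we show that it is $(2+o(1))\ln B$. It is $(1+o(1))\ln B$ if there is an outside option that every user values at zero. An explicit mixture of fine-tuned policies attains both bounds. We also settle the finite-sample problem up to constants. For large $B$, with $n\ge B^2$ labels per pair, at most $n$ alternatives and optimal welfare at least one, the best distortion is $\Theta(K\ln B/\ln K)$, where $K=2+B/\ln n$.

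## 1 Introduction

We study the alignment of a language model with a population of users who disagree. Each user compares one pair of responses. From these labels we must choose a policy that stays within a KL budget of a reference policy and gives the population high average utility.

In general, the labels do not identify the average utility $\bar u$. For utilities in $[0,B]$, Gölz et al. (2025) show that every method loses a factor of about $B/2$ in welfare on some population. Aouad et al. (2025) propose a way around this obstacle. If utilities are symmetric about $\bar u$, then the majority on each pair agrees with $\bar u$, and their *Sign estimator* recovers the ranking induced by $\bar u$.

The ranking suffices when there is no KL constraint. It also suffices for linear utilities under a dense design, where it determines $\bar u$ up to scale. For general utilities, Aouad et al. observe in their Appendix B that it does not determine the fine-tuned policy. The reason is that a better response may cost more KL to produce. Whether it is worth the cost depends on how much better it is.

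**The Problem:** How much welfare is lost at this step? The Sign estimator discards the sizes of the majorities, so another method might remove the loss altogether. We ask for the best guarantee that any method can draw from symmetry, and for the amount of data that this guarantee requires.

### 1.1 This paper

All results concern finitely many alternatives, Bradley–Terry users with utilities in $[0,B]$, and one label per user. We make three contributions.

**The Ladder Policy:** Given exact choice probabilities from a symmetric population, an explicit rule has distortion at most $2\ln B+15$. With a zero-utility outside option, as in Aouad et al., the bound is $\ln B+15$ (Theorem 1). Nash learning, which is optimal without symmetry, still has distortion at least $B/3$ on symmetric populations.

**Matching Lower Bounds:** For every fixed KL budget and large $B$, no rule improves either bound by more than $O(\ln\ln B)$ (Theorem 2). The proof constructs symmetric populations with very different mean utilities and exactly the same choice probabilities.

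**Finite Samples:** Suppose that $B$ is large, each pair receives $n\ge B^2$ labels, there are at most $n$ alternatives, and the optimal welfare is at least one. Then the optimal distortion under symmetry is of order $K\ln B/\ln K$, where $K=2+B/\ln n$ (Theorem 3). For $n$ polynomial in $B$ this is of order $B/\ln B$. Distortion $O(\ln B)$ requires $n=e^{\Omega(B)}$.

### 1.2 Related literature

Distortion was introduced in voting by Procaccia and Rosenschein (2006). We use the KL-constrained version of Gölz et al. (2025), whose temperature is our $B$. They prove that the optimal distortion over unrestricted populations is $\frac B2\coth\frac B2$, and that Nash learning (Munos et al., 2024) attains it. Later work avoids their lower bound in other ways. Aiyer and Shao (2026) collect repeated labels from each user. Brodkey et al. (2026) obtain near-optimal welfare for groups whose members nearly share a feasible favorite. We assume neither.

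The closest work is Aouad et al. (2025), whose estimator is a form of the maximum score estimator of Manski (1975). They prove ordinal consistency for general utilities. They also prove a cube-root rate for linear utilities, under a dense design and a central-mass condition. Our lower bounds concern general utilities and do not conflict with that rate.

We borrow several tools. The weights of the Ladder policy are those used in one-way trading and online booking (El-Yaniv et al., 2001; Ball and Queyranne, 2009). Our correlated signs come from the expansion of Bahadur (1961). Hiding one good alternative among many tied ones is the device behind the lower bound of Gölz et al. Under symmetry, exact ties force equal means, so we use an approximate version at several scales. Fine-tuning on rank-based rewards appears, with other aims, in Balashankar et al. (2025) and Choi et al. (2026).

## 2 Problem set-up

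**Utility Model:** Let $\mathcal X$ be a set of $m$ alternatives. A *population* is the law of a random utility vector $U\in[0,B]^{\mathcal X}$, where $B\ge1$. Its mean is $\bar u=\mathbb E U$. A user prefers $x$ to $y$ with probability $\sigma(U_x-U_y)$, where $\sigma$ is the logistic function. We write $T(t)=2\sigma(t)-1=\tanh(t/2)$, and we often use $0\le 1-T(t)\le 2e^{-t}$.

**Assumption 1 (symmetry).** The vectors $\epsilon=U-\bar u$ and $-\epsilon$ have the same law.

Aouad et al. state symmetry one coordinate at a time, and their proof uses symmetry of the differences $\epsilon_x-\epsilon_y$. Our upper bounds use only these two properties. The populations in our lower bounds satisfy Assumption 1 in full.

A population is *anchored* if there is an outside option $o$ with $U_o=0$ almost surely. The model of Aouad et al. has such an option, and that of Gölz et al. does not. We treat both.

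**Data:** Every label comes from a fresh user. The law of the data is therefore determined by the *margins*
$$M(x,y)=\mathbb E\,T(U_x-U_y)=2\,\mathbb P(x\text{ is preferred to }y)-1 .$$
Until Section 5, the learner knows $M$ exactly.

**Learning Task:** Given a reference policy $\pi^{\rm ref}$ and a budget $\tau>0$, the feasible policies are
$$\Pi=\{\pi: D_{KL}(\pi\|\pi^{\rm ref})\le\tau\}.$$
Write $\pi f=\sum_x\pi(x)f(x)$ and $\mathrm{OPT}(f)=\max_{\pi\in\Pi}\pi f$, and let $\pi_f$ be a maximizer. For a set $A$, put $h(A)=\mathrm{OPT}(\mathbf 1_A)$ and $\pi_A=\pi_{\mathbf 1_A}$. The functional $\mathrm{OPT}$ is monotone and sublinear, and for $0\le f\le B$,
$$\mathrm{OPT}(f)\le\int_0^B h(\{f>t\})\,dt. \tag{1}$$

A *rule* maps $(M,\pi^{\rm ref},\tau,B)$ to a policy $\pi\in\Pi$. It has *distortion* at most $D$ on a class of instances if $\mathrm{OPT}(\bar u)\le D\cdot\pi\bar u$ on each of them. Since $\Pi$ is convex, a randomized rule can be replaced by its mean. Let $D(B)$ be the optimal distortion over symmetric populations, and $D^o(B)$ the optimal distortion over anchored symmetric populations.

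### 2.1 Status Quo: Nash Learning

Nash learning returns a maximin policy of the game on $\Pi$ with payoff $\sum_{x,y}\pi(x)\pi'(y)M(x,y)$. Symmetry does not change the order of its distortion.

Take three alternatives that every user values at $0$, $1$ and $B$. Let the reference policy concentrate on the first, and let the third cost three times as much KL as the second. Margins saturate, so Nash learning spends almost all of its budget on the second alternative. Its worst-case distortion on such instances is at least $B/3$; see Appendix B.

## 3 The Ladder Policy

We begin with a quantitative form of the sign identity of Aouad et al.

**Proposition 1.** *Under Assumption 1, if $\Delta=\bar u(x)-\bar u(y)\ge0$, then*
$$\frac{\tanh\Delta}{1+e^{2\bar u(y)}}\ \le\ M(x,y)\ \le\ \frac\Delta2 .$$

*Proof.* Let $Z=\epsilon_x-\epsilon_y$. By symmetry,
$$M(x,y)=\mathbb E\,\frac{T(\Delta+Z)+T(\Delta-Z)}2=\mathbb E\,\frac{\sinh\Delta}{\cosh\Delta+\cosh Z}. \tag{2}$$
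Since $\cosh Z\ge1$, this is at most $\tanh(\Delta/2)\le\Delta/2$.

Since $U_x\ge0$ and $\epsilon_x$ is symmetric, we have $|\epsilon_x|\le\bar u(x)$, and likewise for $y$. Hence $|Z|\le\Delta+2\bar u(y)$ and $\cosh Z\le e^{2\bar u(y)}\cosh\Delta$. This gives the lower bound. ∎

The margins therefore reveal the ranking. They also reveal small utility differences near zero, up to a constant factor. For the remaining differences we hedge.

List the alternatives as $x_1,\dots,x_m$ in nonincreasing order of $\bar u$, using the signs of $M$. Let $P_j=\{x_1,\dots,x_j\}$ and $P_0=\emptyset$. For a prefix $S=P_r$ with $h(S)>0$, define the *ladder*
$$\nu_S=\sum_{j=1}^r\Big(1-\frac{a_{j-1}}{a_j}\Big)\pi_{P_j},\qquad a_j=\max\Big\{h(P_j),\frac{h(S)}B\Big\}.$$
If $h(S)=0$, put $\nu_S=0$.

**Lemma 1.** *The measure $\nu_S$ has total mass at most $\ln B$, and*
$$\mathrm{OPT}(\bar u\mathbf 1_S)\le\nu_S\bar u+h(S).$$

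*Proof.* The case $h(S)=0$ is trivial. Otherwise the mass is at most $\sum_j\ln(a_j/a_{j-1})=\ln(a_r/a_0)=\ln B$.

Whenever the $j$-th weight is positive, $a_j=h(P_j)$. So for $k\le r$,
$$\nu_S(P_k)\ge\sum_{j\le k}\Big(1-\frac{a_{j-1}}{a_j}\Big)h(P_j)=a_k-a_0\ge h(P_k)-\frac{h(S)}B .$$
For $t\ge0$, the set $\{\bar u\mathbf 1_S>t\}$ is some $P_k$ with $k\le r$. Integrate over $t\in[0,B]$ and apply (1). ∎

Now define
$$g(x_j)=\max_{i\ge j}M(x_i,x_m),\qquad S=\{g\ge1/18\}.$$
The set $S$ is a prefix. The **Ladder policy** is
$$\boxed{\ \pi^{\rm Lad}\ \propto\ \begin{cases}15\,\pi_g+\nu_S&\text{in the anchored model,}\\[2pt] 15\,\pi_g+\nu_S+\nu_{\mathcal X}&\text{in the general model.}\end{cases}\ }$$
It is a mixture of feasible policies, so it is feasible.

**Theorem 1.** *Under Assumption 1, for every $B\ge1$, $\pi^{\rm ref}$ and $\tau$, the Ladder policy has distortion at most $\ln B+15$ in the anchored model and at most $2\ln B+15$ in the general model.*

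*Proof.* Let $b=\bar u(x_m)$. Proposition 1 gives $0\le g\le(\bar u-b)/2$.

Suppose first that $b\le1$, which always holds in the anchored model. Outside $S$, Proposition 1 gives
$$\tanh(\bar u-b)\le(1+e^2)g\le 9g<\tfrac12 .$$
Since $\operatorname{artanh}t\le\frac43t$ on $[0,\frac12]$, we have $\bar u\le b+12g+\bar u\mathbf 1_S$ everywhere. Also $\mathbf 1_S\le18g$. By Lemma 1,
$$\mathrm{OPT}(\bar u)\le b+12\,\mathrm{OPT}(g)+h(S)+\nu_S\bar u\le b+30\,\pi_gg+\nu_S\bar u\le15\,\pi_g\bar u+\nu_S\bar u .$$

If instead $b>1$, Lemma 1 applied to $\mathcal X$ gives
$$\mathrm{OPT}(\bar u)\le\nu_{\mathcal X}\bar u+1\le\nu_{\mathcal X}\bar u+\pi_g\bar u .$$

In both cases the unnormalized mixture has welfare at least $\mathrm{OPT}(\bar u)$. Its mass is at most $15+\ln B$ in the anchored model and $15+2\ln B$ in the general model. ∎

## 4 Matching Lower Bounds

The Ladder policy makes little use of the sizes of the margins. We now show that, in the worst case, there is little more to extract from them.

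### 4.1 Populations with Identical Margins

Our tool is a population in which each margin can be adjusted without disturbing the others.

**Lemma 2.** *Let $0\le u_x^-\le u_x^+\le B$ be given for each of $m$ ordered alternatives. For $x>y$, put*
$$\alpha_{xy}=\tfrac12\big[T(u_x^+-u_y^+)+T(u_x^--u_y^-)\big],\qquad \omega_{xy}=\tfrac12\big[T(u_x^+-u_y^-)+T(u_x^--u_y^+)\big].$$
*Suppose that the numbers $M^*_{xy}$ satisfy*
$$|2M^*_{xy}-\alpha_{xy}-\omega_{xy}|\le\frac2{m^2}\,|\alpha_{xy}-\omega_{xy}|\qquad\text{for all }x>y. \tag{3}$$
*Then there is a symmetric population with margins $M^*$ in which each $U_x$ is uniform on $\{u_x^-,u_x^+\}$.*

*Proof.* Let $\theta_{xy}=(2M^*_{xy}-\alpha_{xy}-\omega_{xy})/(\alpha_{xy}-\omega_{xy})$, with $0/0=0$. By (3), $\sum_{x>y}|\theta_{xy}|\le1$. Hence
$$\mathbb P(s)=2^{-m}\Big(1+\sum_{x>y}\theta_{xy}s_xs_y\Big)$$
is a probability law on $\{\pm1\}^m$, and it is invariant under $s\mapsto-s$.

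Let $U_x=u_x^{+}$ if $s_x=1$, and $U_x=u_x^-$ otherwise. This population is symmetric. The pair $(s_x,s_y)$ has law $(1+\theta_{xy}s_xs_y)/4$, so
$$M(x,y)=\tfrac{1+\theta_{xy}}2\,\alpha_{xy}+\tfrac{1-\theta_{xy}}2\,\omega_{xy}=M^*_{xy}.\qquad∎$$

**Proposition 2.** *Let $G\ge2\ln N+5$, and let $0=v_0<v_1<\dots<v_N\le B$ have consecutive gaps at least $G$. There is a symmetric population on $\{0,\dots,N\}$ with $U_0=0$ and each other $U_j$ uniform on $\{c_j,v_j\}$, for some $c_j\in(0,1]$, such that*
$$M(j,0)=\tfrac12\quad(j\ge1),\qquad M(i,j)=\tfrac14\quad(i>j\ge1).$$

*Proof.* Put $\delta=e^{-G}\le1/(148N^2)$. Define $c_j$ by $T(c_j)=1-T(v_j)\le2\delta$. Then $c_j\in(0,1]$, the $c_j$ decrease in $j$, and $M(j,0)=1/2$.

Apply Lemma 2 on $\{1,\dots,N\}$ with $u_j^-=c_j$, $u_j^+=v_j$ and $M^*\equiv1/4$. For $i>j$,
$$T(v_i-v_j)\in[1-2\delta,1],\qquad T(c_i-c_j)\in[-2\delta,0],$$
and both $T(v_i-c_j)$ and $T(v_j-c_i)$ lie in $[1-2e\delta,1]$. So $|\alpha_{ij}-\frac12|\le2\delta$ and $|\omega_{ij}|\le3\delta$. The left side of (3) is at most $5\delta$, and the right side is at least $1/(2N^2)$. ∎

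Thus each alternative beats the outside option with probability exactly $3/4$, and beats every other worse alternative with probability exactly $5/8$. This holds however large the gaps are, and wherever the large gaps fall.

### 4.2 The Optimal Distortion

**Theorem 2.** *Fix $\tau>0$ and let $B$ be sufficiently large. In each of the following cases, there is a reference policy on at most $2\ln^2B$ alternatives for which the bound holds for every rule.*

1. *Over anchored symmetric populations, the distortion is at least $\ln B-12\ln\ln B-6$.*
2. *Over all symmetric populations, the distortion is at least $2(\ln B-12\ln\ln B-6)$.*

*Together with Theorem 1, this gives*
$$D^o(B)=\ln B+O(\ln\ln B),\qquad D(B)=2\ln B+O(\ln\ln B).$$

The proof is in Appendix C. It makes better alternatives geometrically more expensive, and uses Proposition 2 to hide one jump of size $B/4$ in the mean utility. The learner must then spread its budget over about $\ln B$ price scales.

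Without an outside option there is a second ambiguity. Near-ties among cheap alternatives may mean that nobody values them. They may also mean that users value them and disagree sharply. These two explanations call for disjoint ranges of scales, which accounts for the factor of two.

The hard reference policies contain rare responses, with $\ln(1/\pi^{\rm ref}(x))$ at most $\tau B^2$. We have not optimized the lower-order terms.

## 5 Finite-Sample Distortion

Now suppose that each pair is labelled by $n$ fresh users. The lower bound in Proposition 1 decays exponentially in $\bar u(y)$. The ranking of valuable alternatives can therefore be expensive to learn.

Finite samples cannot resolve arbitrarily small utilities, so a multiplicative guarantee calls for a welfare floor. Let $D_n(B)$ be the infimum of those $D$ for which some sample-based rule $\hat\pi\in\Pi$ satisfies
$$\mathrm{OPT}(\bar u)\le D\cdot\mathbb E[\hat\pi\bar u]$$
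on every symmetric instance with $m\le n$ and $\mathrm{OPT}(\bar u)\ge1$. The floor is a $1/B$ fraction of the utility range.

**Theorem 3.** *Let $B$ be sufficiently large, let $n\ge B^2$, and put $K=2+B/\ln n$. Then*
$$\frac1{212}\cdot\frac{K\ln B}{\ln K}\ \le\ D_n(B)\ \le\ 480\cdot\frac{K\ln B}{\ln K}.$$
*The lower bound holds already for anchored populations and any fixed $\tau>0$, once $B$ is large in terms of $\tau$.*

The proof is in Appendix D. For fixed $c\in(0,1)$ and $B^2\le n\le\exp(B^{1-c})$, the optimal distortion is of order $B/\ln n$. It is $O(\ln B)$ if and only if $\ln n=\Omega(B)$. In between, the costs of sampling and of hedging compound. For example, at $\ln n=B/\ln B$ the distortion is of order $\ln^2B/\ln\ln B$.

**The empirical rule.** Let $\hat M$ be the empirical margins, with $\hat M(x,x)=0$.

1. Write $x\succ y$ if $\hat M(x,y)>n^{-2/5}$. If $\succ$ has a cycle, return $\pi^{\rm ref}$. Otherwise list the alternatives so that $x\succ y$ implies that $x$ comes before $y$.
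2. Let $J=\lceil\ln(4B)/\ln K\rceil$. For $k=1,\dots,J$, let $S_k$ be the shortest prefix with $h(S_k)\ge K^{-k}$, and let
$$W_k=\{x:\ y\not\succ x\text{ for some }y\in S_k\}.$$
3. Return $\hat\pi=\frac1{2J}\sum_{k=1}^J(\pi_{S_k}+\pi_{W_k})$.

The exponential sample requirement comes from polarized populations. An analogue of the central-mass condition of Aouad et al. removes it.

**Corollary 1.** *Suppose that Assumption 1 holds, that $m\le n$ and $\mathrm{OPT}(\bar u)\ge1$, and that $\mathbb P(|\epsilon_x-\epsilon_y|\le1)\ge\rho>0$ for all pairs. There is a universal $n_0$ such that, for $n\ge\max\{n_0,(25/\rho)^{5/2}\}$, the empirical rule run with $K=2$ has distortion at most $16\lceil\log_2(4B)\rceil$.*

**Computational implementation.** Both rules sort the alternatives and then solve ordinary KL-constrained fine-tuning problems. Apart from $\pi_g$, every component uses a binary reward. Such a component rescales $\pi^{\rm ref}$ on a set and on its complement, which is a one-dimensional problem.

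## A The KL Ball as a Budget Constraint

All our examples use a reference policy concentrated on one alternative, labelled $0$. The KL constraint is then nearly linear.

**Lemma 3.** *Let $\kappa\in(0,1]$, and let $p_x\in(0,1]$ for $x\ne0$ satisfy*
$$\sum_{x\ne0}e^{-\kappa\tau/(3p_x)}\le\min\{1/2,\ \kappa\tau/3\}.$$
*Set $\pi^{\rm ref}(x)=e^{-\tau/p_x}$ for $x\neq0$, and put the remaining mass on $0$. Then $h(\{x\})\ge p_x$ for $x\ne0$, and every $\pi\in\Pi$ satisfies*
$$\sum_{x\ne0}\frac{\pi(x)}{p_x}\le1+\kappa .$$

*Proof.* Mix $\pi^{\rm ref}$ with the point mass at $x$, giving the latter weight $p_x$. By convexity, the divergence of this mixture is at most $p_x\ln(1/\pi^{\rm ref}(x))=\tau$. This proves the first claim.

Let $c(0)=0$ and $c(x)=(1-\kappa/3)\tau/p_x$ for $x\ne0$. The Donsker–Varadhan inequality gives
$$\pi c\le D_{KL}(\pi\|\pi^{\rm ref})+\ln(\pi^{\rm ref}e^c)\le\tau+\ln(1+\kappa\tau/3)\le(1+\kappa/3)\tau .$$
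Finally, $(1+\kappa/3)/(1-\kappa/3)\le1+\kappa$. ∎

## B Failure of Nash Learning: Three-Alternative Example

Let $U=(0,1,B)$ for every user. Apply Lemma 3 with $p_1=p$, $p_2=p/3$ and $\kappa=\sqrt p$, and let $p\to0$ with $B$ and $\tau$ fixed.

Every feasible policy has mass $O(p)$ outside $0$. With $f=M(\cdot,0)$, the payoff of the game is therefore $\pi f-\pi'f+O(p^2)$. The game is symmetric and has value zero, so a maximin policy satisfies $\pi f\ge T(1)p-O(p^2)$. On the other hand, Lemma 3 gives
$$\pi f\le T(1)\pi(1)+\pi(2)\le T(1)(1+\kappa)p-(3T(1)-1)\pi(2).$$
Since $3T(1)>1$, we get $\pi(2)=o(p)$. Hence $\pi\bar u\le(1+o(1))p$, while $\mathrm{OPT}(\bar u)\ge Bp/3$. ∎

## C Proof of Theorem 2

Throughout, $\tau$ is fixed and $B$ is large. Put
$$\lambda=\ln B,\qquad N=\lfloor\lambda(\lambda-12\ln\lambda)\rfloor,\qquad H=B/4,\qquad p_j=\lambda^{-2}e^{-j/\lambda}.$$
Then
$$p_N\ge\lambda^{10}/B,\qquad p_{2N}\ge\lambda^{22}/B^2,\qquad p_N/p_{2N}\le B\lambda^{-12}. \tag{4}$$

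The alternatives are $\{0,\dots,R\}$, with $R=N$ in part 1 and $R=2N$ in part 2. We use the reference policy of Lemma 3 with $\kappa=1/\lambda$. The lemma applies because the sum in its hypothesis is at most $2\lambda^2e^{-\tau\lambda/3}$.

### C.1 A hidden jump forces hedging

**Lemma 4.** *Suppose that populations $k=1,\dots,R$ have the same margins, and that their means satisfy*
$$\bar u^k(k)\ge H,\qquad \bar u^k(j)\le f^k(j)+H\mathbf 1\{j\ge k\},\qquad \mathrm{OPT}(f^k)\le\lambda^{-2}Hp_k \tag{5}$$
*for some functions $f^k$. Then every rule has distortion at least $R/(\lambda+5)$ on one of them.*

*Proof.* The rule returns the same $\pi$ on all $R$ populations. By Lemma 3, $\mathrm{OPT}(\bar u^k)\ge Hp_k$. Also
$$\sum_{k\le j}\frac1{p_k}\le\frac1{p_j(1-e^{-1/\lambda})}\le\frac{\lambda+1}{p_j}.$$
Therefore, using Lemma 3 again,
$$\sum_{k=1}^R\frac{\pi\bar u^k}{\mathrm{OPT}(\bar u^k)}\le\frac R{\lambda^2}+\sum_{j=1}^R\pi(j)\sum_{k\le j}\frac1{p_k}\le2+(\lambda+1)\Big(1+\frac1\lambda\Big)\le\lambda+5 .$$
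One of the $R$ terms is at most $(\lambda+5)/R$. ∎

Since $N/(\lambda+5)\ge\lambda-12\ln\lambda-6$, it remains to construct the populations.

### C.2 The anchored model

Let $G=2\ln N+5$. For each $k\le N$, apply Proposition 2 with
$$v_j=jG+2H\mathbf 1\{j\ge k\}\le B .$$
The margins do not depend on $k$. Condition (5) holds with the constant $f^k=NG\le\lambda^3$, because $\lambda^{-2}Hp_k\ge\lambda^8/4$ by (4). This proves part 1.

### C.3 The general model

Now $m=2N+1\le2\lambda^2$. Call $0,\dots,N$ *lower* and $N+1,\dots,2N$ *upper*. Put
$$\eta=1/B,\qquad L=2\lambda,\qquad \delta=e^{-L}=B^{-2}.$$
For lower $y$, let $u_y^-=\eta y$ and $u_y^+=\eta(y+2)$. These values are at most $m\eta\le1$.

**The common margins.** For $x>y$, define $M^*_{xy}$ as follows.

- If both are lower, $M^*_{xy}$ is the margin obtained when $U_x$ and $U_y$ are independent and uniform on their two values. By Proposition 1, $M^*_{xy}\in[\eta/10,\,m\eta]$.
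- If $x$ is upper and $y$ is lower (a *mixed* pair), then $M^*_{xy}=\frac12-\frac14[T(u_y^+)+T(u_y^-)]$. This lies in $[\frac12-m\eta,\frac12]$.
- If both are upper, $M^*_{xy}=\frac14$.

**Populations with $k>N$.** For upper $x$, let $u_x^-=0$ and $u_x^+=xL+2H\mathbf 1\{x\ge k\}\le B$. We check (3).

- For lower pairs, its left side is zero by definition.
- For upper pairs, $|\alpha_{xy}-\frac12|\le\delta$ and $|\omega_{xy}|\le\delta$. The left side is at most $2\delta$, and $|\alpha_{xy}-\omega_{xy}|\ge1/4$.
- For mixed pairs, $\alpha_{xy}$ is within $\delta$ of $\frac12(1-T(u_y^-))$, and $\omega_{xy}$ is within $\delta$ of $\frac12(1-T(u_y^+))$. The left side is at most $2\delta$, and $|\alpha_{xy}-\omega_{xy}|\ge\eta T'(1)-2\delta\ge\eta/4$.

Since $2\delta\le\eta/(2m^2)$, Lemma 2 gives a symmetric population with margins $M^*$.

Take $f^k(j)=m\eta+NL\mathbf 1\{j>N\}$. By Lemma 3 and (4),
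$$\mathrm{OPT}(f^k)\le m\eta+2NLp_N\le(8\lambda^{-20}+16\lambda^{-9})Hp_{2N}\le\lambda^{-2}Hp_k .$$
So (5) holds.

**Populations with $k\le N$.** Put $\Lambda=mL$ and prescribe the mean
$$\bar u^k(j)=m^2\Lambda+j\Lambda+H\mathbf 1\{j\ge k\}.$$
Condition (5) holds with the constant $f^k=2m^2\Lambda\le32\lambda^7\le\lambda^8/4$. We must realize $M^*$ with this mean.

View margins as vectors indexed by the pairs $x>y$. A *mirror pair* is the uniform law on two vectors $V,V'\in[0,B]^{\mathcal X}$ with $V+V'=2\bar u^k$. Any mixture of mirror pairs is symmetric with mean $\bar u^k$, and its margins are the corresponding mixture of margins.

Let $F_1$ be the indicator of the mixed pairs, $F_2$ the indicator of the mixed and upper pairs, and $E_{xy}$ the indicator of the single pair $(x,y)$.

*Claim. Each of $0$, $F_1$, $F_2$ and the $E_{xy}$ is within $2\delta$, in the sup norm, of the margins of a mirror pair.*

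For a permutation $r$ of $\{0,\dots,2N\}$, take $V'_j=Lr_j$ and $V=2\bar u^k-V'$. Both have entries in $[0,B]$. For $x>y$,
$$V_x-V_y\ge2\Lambda-2NL\ge L,\qquad |V'_x-V'_y|\ge L .$$
So the margin is within $2\delta$ of $\mathbf 1\{r_x>r_y\}$. We use three permutations.

- A decreasing $r$ gives $0$.
- An $r$ that is larger on the upper block than on the lower block, and decreasing within each, gives $F_1$.
- The same $r$, made increasing on the upper block, gives $F_2$.

For $E_{xy}$, list the indices below $k$ first and the others afterwards, with $x$ and $y$ adjacent. This is possible whether or not they lie on the same side of $k$. Let $r_j\in\{0,\dots,2N\}$ be the position of $j$ in the list, except that $r_x$ is reset to $r_y$. Take
$$V_j=m^2\Lambda+j\Lambda+m\Lambda r_j+2H\mathbf 1\{j\ge k\},\qquad V'_j=m^2\Lambda+j\Lambda-m\Lambda r_j .$$
Both have entries in $[0,B]$. If $r_i>r_j$, then $\mathbf 1\{i\ge k\}\ge\mathbf 1\{j\ge k\}$. Hence $V_i-V_j\ge\Lambda$ and $V'_i-V'_j\le-\Lambda$, and this pair has margin within $2\delta$ of $0$. The only remaining pair is $(x,y)$. There both differences are at least $\Lambda$, so the margin is within $2\delta$ of $1$. This proves the claim.

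Let $\mathcal Q$ be the convex hull of $0$, $F_1$, $F_2$ and the $E_{xy}$, and put $a=\frac14-\frac1{4m^2}$. Every coordinate of $M^*-a(F_1+F_2)$ lies in $[\eta/10,\,1/(2m^2)]$. So every vector within $3\delta$ of $M^*$ has the form
$$aF_1+aF_2+\sum_{x>y}\gamma_{xy}E_{xy},\qquad 0\le\gamma_{xy}\le m^{-2}.$$
These coefficients sum to at most one. Thus $\mathcal Q$ contains the cube of radius $3\delta$ about $M^*$.

Let $\mathcal Q'$ be the convex hull of the margins of the mirror pairs in the claim. For every vector $\xi$ with $\|\xi\|_1=1$,
$$\max_{z\in\mathcal Q'}\langle\xi,z\rangle\ge\max_{z\in\mathcal Q}\langle\xi,z\rangle-2\delta\ge\langle\xi,M^*\rangle+\delta .$$
No hyperplane separates $M^*$ from the polytope $\mathcal Q'$, so $M^*\in\mathcal Q'$. Hence some mixture of mirror pairs has margins exactly $M^*$.

All $2N$ populations satisfy the hypotheses of Lemma 4. This proves part 2. ∎

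## D Proof of Theorem 3

As before, $\lambda=\ln B$. For large $B$ we have $2<K\le B$.

### D.1 Upper bound

Put $\delta=n^{-2/5}$, $\ell=\frac1{10}\ln n\ge1$ and $f=\min(\bar u,\ell)$. By Hoeffding's inequality and $m\le n$, the event $\max|\hat M-M|\le\delta$ has probability at least $1-n^2e^{-n^{1/5}/2}\ge1/2$. On this event we have two facts.

**(a)** If $x\succ y$, then $\bar u(x)>\bar u(y)$. Indeed $M(x,y)>0$, and Proposition 1 applies. In particular, $\succ$ is acyclic.

**(b)** If $x\not\succ y$, then $f(y)\ge f(x)-1/4$. This is trivial unless $\bar u(y)<\ell$ and $\Delta=\bar u(x)-\bar u(y)>0$. In that case $M(x,y)\le2\delta$, and Proposition 1 gives
$$\tanh\Delta\le2\delta(1+e^{2\ell})\le4n^{-1/5}.$$
So $\Delta\le1/4$ for large $n$.

Fix $t\in[1/4,B]$ and let $A_t=\{\bar u>t\}$. Either $h(A_t)<K^{-J}\le1/(4B)$, or there is $k\in\{1,\dots,J\}$ with
$$K^{-k}\le h(A_t)\le K^{1-k}.$$
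Consider the second possibility. By minimality of $S_k$, the set $A_t$ contains some $x$ that is listed no earlier than the last element of $S_k$. Then $x\not\succ y$ for every $y\in S_k$. Applying (b) twice gives
$$f\ge\min(t,\ell)-\tfrac14\ \text{ on }S_k,\qquad f\ge\min(t,\ell)-\tfrac12\ \text{ on }W_k .$$

*Case 1: $t\le\ell$ or $S_k\subseteq A_t$.* Then $\bar u\ge t-1/4$ on $S_k$, so
$$h(A_t)\le K\,h(S_k)\le K\,\pi_{S_k}(\bar u\ge t-\tfrac14).$$

*Case 2: $t>\ell$ and some $y\in S_k$ lies outside $A_t$.* By (a), $y\not\succ x'$ for all $x'\in A_t$, so $A_t\subseteq W_k$. Since $\bar u\ge\ell/2$ on $W_k$,
$$h(A_t)\le h(W_k)\le\frac2\ell\,\pi_{W_k}\bar u .$$

Sum these bounds over $k$ and integrate over $t$. The range $t<1/4$ contributes at most $1/4$. So do the values of $t$ with $h(A_t)<K^{-J}$. By (1),
$$\mathrm{OPT}(\bar u)\le\frac12+K\sum_{k=1}^J\pi_{S_k}\bar u+\frac{2B}\ell\sum_{k=1}^J\pi_{W_k}\bar u. \tag{6}$$

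Since $2B/\ell\le20K$ and $\mathrm{OPT}(\bar u)\ge1$, we get $\mathrm{OPT}(\bar u)\le80KJ\,\hat\pi\bar u$ on an event of probability at least $1/2$. Welfare is nonnegative on the complement. Hence
$$D_n(B)\le160KJ\le480\,K\lambda/\ln K .\qquad∎$$

*Proof of Corollary 1.* By (2), $M(x,y)\ge\frac\rho3\tanh\Delta$ whenever $\Delta\ge0$. So if $x\not\succ y$, then $\tanh\Delta\le6\delta/\rho\le6/25<\tanh\frac14$. Thus (b) holds with $\ell=B$. Case 2 never occurs, and the last sum in (6) can be dropped. With $K=2$, this gives $\mathrm{OPT}(\bar u)\le8J\,\hat\pi\bar u$ with probability at least $1/2$. ∎

### D.2 Lower bound

Suppose first that $K\le50$, so that $K/\ln K\le13$. The expected output of a sample-based rule depends on the population only through $M$. It is therefore a rule in the sense of Section 2. The instances of Appendix C.2 have $m\le n$ and $\mathrm{OPT}(\bar u)\ge Hp_N\ge1$. They give $D_n(B)\ge\lambda/2$, which suffices.

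Now let $K>50$. Put
$$L=4\ln n,\qquad I=\Big\lceil\frac\lambda{4\ln K}\Big\rceil,\qquad G=2\ln I+5 .$$
We have $L=4B/(K-2)\le5B/K\le B/10$, as well as $I\le\lambda$ and $K^{I-1}\le B^{1/4}$.

Moreover, $IG\le L$. This is clear if $I=1$. If $I\ge2$, then $K\le B^{1/4}$, so $L\ge B^{3/4}\ge\lambda^2\ge IG$.

**Alternatives.** Take an outside option $0$ and classes $C_1,\dots,C_I$, each of size $\lceil K\rceil$. Then $IK\le m\le B^2\le n$. For $x\in C_j$, let $p_x=p_j=\lambda^{-2}K^{1-j}$. Use the reference policy of Lemma 3 with $\kappa=1$. The sum in its hypothesis is at most $B^2e^{-\tau\lambda^2/3}$, so the lemma applies.

**Populations.** There is one population for each $x^*\ne0$. Let $C_k$ be the class of $x^*$.

For $j\ne k$, each user gives all members of $C_j$ the same utility. If $I\ge2$, obtain these $I-1$ class utilities from Proposition 2, with
$$v_j=jG\quad(j<k),\qquad v_j=\tfrac34B+jG\quad(j>k).$$
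For the class $C_k$, toss an independent fair coin.

- On heads, $U_{x^*}=B/2$ and the other members of $C_k$ have utility $0$.
- On tails, $U_{x^*}=0$ and the other members have utility $2L$.

This population is anchored and symmetric. Also $\mathrm{OPT}(\bar u)\ge Bp_k/4\ge B^{3/4}/(4\lambda^2)\ge1$.

**The populations are nearly indistinguishable.** Let $M^\circ$ equal $1/2$ against the outside option, $1/4$ for a higher class against a lower class, and $0$ within a class. On pairs that avoid $C_k$, the margins equal $M^\circ$ exactly.

For $x\in C_k$, the utility $U_x$ is uniform on $\{0,v\}$ with $2L\le v\le B/2$. For $y\in C_j$ with $j\ne k$, the utility $U_y$ is independent of $U_x$ and satisfies $\mathbb E\,T(U_y)=1/2$. Hence
$$
\begin{aligned}
M(x,0)&=\tfrac12T(v),\\
M(x,y)&=\tfrac12\mathbb E\,T(v-U_y)-\tfrac14 &&(j<k),\\
M(y,x)&=\tfrac14+\tfrac14T(v_j-v)-\tfrac14T(v-c_j) &&(j>k),\\
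M(x^*,x)&=\tfrac12T(B/2)-\tfrac12T(2L) &&(x\ne x^*).
\end{aligned}
$$
The other margins within $C_k$ are zero. Every argument of $T$ in this display is at least $L$, so $|M-M^\circ|\le e^{-L}=n^{-4}$.

There are at most $n^3$ independent labels. The law of the data is therefore within total variation distance $1/n$ of the law $\mathbb P^\circ$ generated by $M^\circ$. This law does not depend on $x^*$.

**No policy serves all the populations.** Fix $\pi\in\Pi$. Put $w_x=\pi(x)/p_x$ and $w(C)=\sum_{x\in C}w_x$. Lemma 3 gives $\sum_{x\ne0}w_x\le2$.

The mean utility is at most $IG$ on the classes below $k$. It equals $L$ on $C_k\setminus\{x^*\}$ and $B/4$ at $x^*$, and it is at most $B$ on the classes above $k$. So the welfare ratio $\varrho_{x^*}(\pi)=\pi\bar u/\mathrm{OPT}(\bar u)\in[0,1]$ satisfies
$$\varrho_{x^*}(\pi)\le\frac{8IGK^{I-1}}B\mathbf 1\{I\ge2\}+\frac{4L}Bw(C_k)+w_{x^*}+4\sum_{j>k}K^{k-j}w(C_j).$$

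When $I\ge2$, the first term is at most $8\lambda^2B^{-3/4}\le1/(IK)$. Averaged over a uniform choice of $x^*$, the other three terms are at most $40/(IK)$, $2/(IK)$ and $9/(IK)$. Thus, for every $\pi\in\Pi$, the average of $\varrho_{x^*}(\pi)$ is at most $52/(IK)$.

For any rule $\hat\pi$, there is consequently an $x^*$ with $\mathbb E^\circ\varrho_{x^*}(\hat\pi)\le52/(IK)$. Under the population indexed by $x^*$, the expectation is larger by at most $1/n\le1/(IK)$. Therefore
$$D_n(B)\ge\frac{IK}{53}\ge\frac{K\ln B}{212\ln K}.\qquad∎$$
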